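# Optimal Evaluation Complexity of Composite Nonsmooth Optimization with Derivatives of the Lagrangian

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimization of $h(f(x))$ is considered, where $h$ is a known Lipschitz convex function and the $p$-th derivative of $f$ is bounded and Lipschitz in Euclidean norms, $p\ge2$. An evaluation supplies the derivatives of $f$ up to order $p-1$ and the $p$-th derivative of one Lagrangian $\lambda^Tf$. When the dimensions are unrestricted, the worst case number of evaluations needed to satisfy the first order conditions to accuracy $\epsilon$ has exact order $\epsilon^{-1-1/(p-1/2)}$. If the conditions may be averaged over a ball of radius $\epsilon^{1/p}$, the exact order is $\epsilon^{-1-1/(p-1/3)}$, and every smaller radius is settled too. For Hessians of the Lagrangian the two exponents are $5/3$ and $8/5$. The upper bounds are attained by a deterministic trust region algorithm, and the lower bounds hold for all randomized algorithms.

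## 1. Introduction

We seek stationary points of $F(x)=h(f(x))$, where $h:\mathbb R^m\to\mathbb R$ is convex and $f:\mathbb R^n\to\mathbb R^m$ is $p$ times continuously differentiable, $p\ge 2$. Norms are Euclidean or induced by Euclidean norms. We assume that

$$h\text{ and }D^pf\text{ are 1-Lipschitz},\qquad \|D^pf(x)\|\le1,\qquad F(0)-\inf F\le1. \tag{1.1}$$

No constraint qualification or rank condition is imposed.

Yuan (1985) analyses trust region algorithms that use the model

$$h(f(x_k)+f'(x_k)d)+\tfrac12d^TB_kd. \tag{1.2}$$

He shows that, if the iterates are bounded and $\|B_k\|$ grows at most linearly, then $\liminf\psi(x_k)=0$, where

$$\psi(x)=h(f(x))-\min_{\|d\|\le1}h(f(x)+f'(x)d). \tag{1.3}$$

Thus a poor matrix $B_k$ does not prevent convergence. We ask how much a good one can achieve. The answer is not obvious, because one matrix has to stand for the curvature of $m$ functions.

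An *evaluation* at $(x,\lambda)$ returns $f(x),Df(x),\dots,D^{p-1}f(x)$ and $D^p(\lambda^Tf)(x)$. For $p=2$ these are the data of (1.2), with $B_k$ a Hessian of the Lagrangian. The function $h$ is known, and only evaluations are counted.

We call $x$ *$(r,\epsilon)$-stationary* if some vector of norm at most $\epsilon$ lies in the convex hull of

$$\{f'(x')^T\lambda:\ \|x'-x\|\le r,\ \ \lambda\in\partial h(z'),\ \ \|z'-f(x')\|\le\epsilon\}. \tag{1.4}$$

For $r=0$ this is an approximate Kuhn–Tucker condition. A positive $r$ permits averaging in the manner of Goldstein (1977). For a smooth objective with Lipschitz Hessian, averaging with $r=\sqrt\epsilon$ loses nothing, since the corresponding mean point has gradient $O(\epsilon)$ (see Cutkosky, Mehta and Orabona, 2023).

We prove that, for $0\le r\le\epsilon^{1/p}$ and unrestricted $m$ and $n$, the optimal number of evaluations has the order

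$$N(\epsilon,r)=\min\Big\{\epsilon^{-\frac{2p+1}{2p-1}},\ \ \epsilon^{-\frac{3p+1}{3p-1}}\,r^{-\frac p{3p-1}}\Big\}, \tag{1.5}$$

whether or not randomization is allowed.

The algorithm is as follows. Let $0<\epsilon\le1$, and let $T$ be the least positive integer for which

$$\rho=(T^{3p-1}\epsilon^2)^{1/(2p-1)}\ge r. \tag{1.6}$$

Then $\epsilon\le\rho\le4\epsilon^{1/p}$, and $\rho\le4r$ if $T>1$. Further, $T/(\epsilon\rho)$ is within constant factors of (1.5). Put

$$c_1=(32p)^{-2},\qquad \Delta=c_1\rho,\qquad \mu=\epsilon/4,\qquad \xi=\epsilon\Delta/(400T).$$

With $h^*$ the conjugate of $h$, define the differentiable convex functions

$$\begin{aligned}
h_\mu(z)&=\max_\nu\{\nu^Tz-h^*(\nu)-\tfrac\mu2\|\nu\|^2\},\\
\hat h_\lambda(z)&=\max_\nu\{\nu^Tz-h^*(\nu)-\tfrac\mu2\|\nu\|^2+\tfrac\mu4\|\nu-\lambda\|^2\},
\end{aligned} \tag{1.7}$$

and let $F_\mu=h_\mu\circ f$ and $x_1=0$.

On the $k$-th iteration, let $P(d)$ be the Taylor polynomial of degree $p$ of $f(x_k+d)$, and let $Q(d)$ be its homogeneous part of degree $p$. Set $d_0=0$ and $U_0=\{0\}$. The following steps are taken for $t=0,\dots,2T-1$.

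(a) Let $\Pi_t$ be the projection onto $U_t^\perp$. Form a polynomial $P_t$ whose values and first derivatives are within $\xi$ of those of $P(d)-Q(\Pi_td)$ on $\|d\|\le\Delta$. Apart from lower derivatives, this requires only the contractions $D^pf(x_k)[v]$ for $v$ in an orthonormal basis of $U_t$. Each contraction is found to any prescribed accuracy by differencing $D^{p-1}f$, which costs one evaluation.

(b) Let $\lambda_t=\nabla h_\mu(P_t(d_t))$ and

$$\phi_t(d)=\hat h_{\lambda_t}(P_t(d))+\lambda_t^TQ(\Pi_td)+\frac3\mu\|\Pi_td\|^{2p}+\frac{\epsilon}{8\Delta}\|d\|^2. \tag{1.8}$$

Let $d_{t+1}$ be a local minimum of $\phi_t$ on $\|d\|\le\Delta$ such that $\phi_t(d_{t+1})\le\phi_t(d_t)$.

(c) If $F_\mu(x_k+d_{t+1})\le F_\mu(x_k)-\epsilon\Delta/10$, set $x_{k+1}=x_k+d_{t+1}$ and begin the next iteration.

(d) Otherwise let $\nu_t=\nabla\hat h_{\lambda_t}(P_t(d_{t+1}))$, and let $g_t$ be the gradient at $d_{t+1}$ of

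$$(\nu_t-\lambda_t)^TQ(\Pi_td)-\frac3\mu\|\Pi_td\|^{2p}. \tag{1.9}$$

Set $U_{t+1}=U_t+\operatorname{span}\{d_{t+1},g_t\}$.

The algorithm stops if test (c) fails $2T$ times. If $T>1$ it returns $x_k$. If $T=1$ it returns $x_k+d_{t+1}$, where $t$ minimizes $\|g_t\|$. For $p=2$ and $t=0$, expression (1.8) is a smoothed and regularized form of (1.2).

The known bound for linearized composite models is $O(\epsilon^{-2})$ (Cartis, Gould and Toint, 2011). Using Hessians of the Lagrangian, Hinder and Ye (2018) obtain $O(\epsilon^{-7/4})$ for a Fritz John criterion, with cheaper subproblems than ours. Zhou et al. (2026) give second order bounds for the related strongly concave minimax problem. If the whole of $D^pf$ is available, the exponent $1+1/p$ is attained for related criteria (Cartis, Gould and Toint, 2020; Nabou and Necoara, 2022). That exponent is optimal for smooth objectives (Carmon et al., 2020). On this scale, the case $r=0$ of (1.5) says that the Lagrangian is worth exactly half a derivative.

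Several of our tools are borrowed. The smoothing is Moreau's, and its effect on the multipliers resembles stabilized SQP (Wright, 1998). Orthogonal residuals are used as in the subspace methods of Nemirovski and Yudin (1983). The lower bound uses a chain of hidden directions, as in Carmon et al. (2020). They protect their chain from random queries by flat regions, which the smoothness requirement excludes from most of ours. We add Gaussian noise instead, adapting an information argument of Simchowitz, El Alaoui and Recht (2018).

Sections 2 and 3 contain the lemmas for the two bounds, and Section 4 gives the result.

## 2. The Upper Bound

Since $h$ is 1-Lipschitz, the maximizers in (1.7) have norm at most one, and $F-\mu/2\le F_\mu\le F$.

**Lemma 2.1** *Let $\nu=\nabla\hat h_\lambda(z)$. Then $\nu\in\partial h(z-\frac\mu2(\lambda+\nu))$, and for every $w$,*

$$h_\mu(z+w)\le\hat h_\lambda(z)+\lambda^Tw+\frac2\mu\|w\|^2-\frac\mu{12}\|\nu-\lambda\|^2. \tag{2.1}$$

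*If $\lambda=\nabla h_\mu(z)$, then $\hat h_\lambda(z)=h_\mu(z)$.*

**Proof** The first assertion is the optimality condition of the second problem in (1.7). When $\lambda=\nabla h_\mu(z)$ it is satisfied by $\nu=\lambda$, which gives the last assertion.

Let $\nu'=\nabla h_\mu(z+w)$. The second maximand in (1.7) is strongly concave with modulus $\mu/2$. Evaluating it at $\nu'$ gives

$$h_\mu(z+w)\le\hat h_\lambda(z)+\nu'^Tw-\tfrac\mu4\|\nu'-\lambda\|^2-\tfrac\mu4\|\nu'-\nu\|^2.$$

Now (2.1) follows from $(\nu'-\lambda)^Tw\le\frac\mu8\|\nu'-\lambda\|^2+\frac2\mu\|w\|^2$ and the inequality $\alpha^2/8+\beta^2/4\ge(\alpha+\beta)^2/12$. □

**Lemma 2.2** *If (1.1) holds and $0\le r\le\epsilon^{1/p}$, the algorithm stops after $O(T/(\epsilon\rho))$ evaluations and returns an $(r,\epsilon)$-stationary point. If $T=1$, a single multiplier at the returned point certifies this.*

**Proof** Each completed iteration reduces $F_\mu$ by at least $\epsilon\Delta/10$, and each pass through (a)–(d) needs at most five evaluations. This proves the count.

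Consider the last iteration. We have $\Delta^p\le\epsilon/100$. On $\|d\|\le\Delta$, the errors of $P$ and $P'$ as approximations to $f$ and $f'$ are at most $\Delta^{p+1}$ and $\Delta^p$. Also $\|Q(d)\|\le\|d\|^p$ and $\|Q'(d)\|\le\|d\|^{p-1}$. Define

$$G(d)=h_\mu(P(d))+\frac{\epsilon}{8\Delta}\|d\|^2,\qquad 
\delta_t=\frac1\mu\|\Pi_td_{t+1}\|^{2p}+\frac\mu{12}\|\nu_t-\lambda_t\|^2.$$

Because $d_t\in U_t$, Lemma 2.1 gives $\phi_t(d_t)\le G(d_t)+\xi$. Inequality (2.1), with $z=P_t(d_{t+1})$ and $w=Q(\Pi_td_{t+1})$, gives $G(d_{t+1})\le\phi_t(d_{t+1})-\delta_t+\xi$. Hence

$$G(d_{t+1})\le G(d_t)-\delta_t+2\xi. \tag{2.2}$$

Test (c) always fails, so $h_\mu(P(d_{t+1}))\ge G(0)-0.11\,\epsilon\Delta$. By summing (2.2) we find

$$\frac{\epsilon}{8\Delta}\|d_{t+1}\|^2+\sum_{i=0}^t\delta_i\le0.12\,\epsilon\Delta<\frac{\epsilon\Delta}8. \tag{2.3}$$

Therefore every $d_{t+1}$ is interior, and $\nabla\phi_t(d_{t+1})=0$. Comparing (1.8) with (1.9), we deduce

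$$\|f'(x_k+d_{t+1})^T\nu_t-g_t\|\le\epsilon/4+\xi+\Delta^p\le\epsilon/2. \tag{2.4}$$

By Lemma 2.1, $\nu_t$ is a subgradient of $h$ at a point whose distance from $f(x_k+d_{t+1})$ is at most $\mu+\xi+\Delta^p+\Delta^{p+1}\le\epsilon$.

The definitions of $g_t$ and $\delta_t$ imply

$$\|g_t\|\le\|\nu_t-\lambda_t\|\,\|\Pi_td_{t+1}\|^{p-1}+\frac{6p}\mu\|\Pi_td_{t+1}\|^{2p-1}
\le8p\,\delta_t^{\frac{2p-1}{2p}}\mu^{-\frac1{2p}}.$$

By (2.3), at least $T$ indices satisfy $\delta_t\le\epsilon\Delta/(8T)$. For these indices (1.6) gives

$$\|g_t\|\le8p\sqrt{c_1}\,\epsilon\sqrt T=\epsilon\sqrt T/4.$$

The vectors $g_t$ are mutually orthogonal, because $g_t\in U_t^\perp\cap U_{t+1}$. Thus the mean of $T$ such vectors has norm at most $\epsilon/4$. The lemma follows from (2.4), since $\Delta\le r$ when $T>1$. □

## 3. The Lower Bound

The constants $c_2,\dots,c_8$ are chosen in this order, each sufficiently large in terms of $p$ and its predecessors. We write $C$ for any constant that depends only on $p$, and $C_i$ for any that depends only on $p,c_2,\dots,c_i$. Next $\epsilon$ is taken small, then $\gamma>0$ is taken small in terms of $\epsilon$, and finally an integer $q$ is taken large. The symbol $o_\gamma$ denotes a quantity that tends to zero with $\gamma$ for fixed $\epsilon$, uniformly in everything else.

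**Lemma 3.1** *Let $\beta=\gamma^6/16$. For all large $q$ there are unit vectors $v_1,\dots,v_M\in\mathbb R^q$ such that*

$$|v_i^Tv_j|\le\gamma^3\ \ (i\ne j),\qquad \frac1M\sum_{i=1}^M e^{\beta q(v_i^Tx)^2}\le10\ \ (\|x\|\le1). \tag{3.1}$$

**Proof** Take $M=\lceil e^{3\beta q}\rceil$ vectors with independent random entries $\pm q^{-1/2}$. The first condition fails with probability at most $M^2e^{-\gamma^6q/2}$, which tends to zero.

For fixed $x$, each exponential in (3.1) has expectation at most $(1-2\beta)^{-1/2}\le2$ and lies in $[1,e^{\beta q}]$. By Hoeffding's inequality, their mean exceeds 3 with probability at most $\exp(-2e^{\beta q})$. We apply this on a $(1/q)$-net of the unit ball having at most $(3q)^q$ points. Moving $x$ by $1/q$ changes each exponent by at most one, and $3e<10$. □

If $\|w\|\le3$, at most $18/\gamma^2$ of the numbers $|v_i^Tw|$ are $\ge\gamma$, because their count $n'$ satisfies $n'\gamma^2\le9(1+n'\gamma^3)$. Moreover, any $C/\gamma^2$ of the vectors have Gram matrix $I+o_\gamma$. We refer to these facts as *near orthogonality*.

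We now construct the problem. Put

$$\kappa=T^{-\frac{3p-1}2},\quad b=(\epsilon/\kappa)^{1/p},\quad a=c_5b,\quad \ell=c_6\rho,\quad K=\lfloor(b/\ell)^{2p}\rfloor,\quad J=\lfloor1/\epsilon\rfloor.$$

Then $b^{2p}=\rho^{2p-1}$ and $r\le\epsilon^{1/p}\le b$. The numbers $b$, $\rho/b$ and $\epsilon/\rho$ tend to zero with $\epsilon$, uniformly in $r$.

**The chain.** There are $J$ blocks, numbered $0,\dots,J-1$, each consisting of $(K-1)T+1$ consecutive *positions*. One more position follows the last block. The number of positions is therefore

$$N_0=J((K-1)T+1)+1\ge T/(C_6\epsilon\rho). \tag{3.2}$$

The first position of a block, and every $T$-th one after it in that block, is *main*. The other positions of the block are *relays*.

The variable is $x=(X,S)$, and the argument of $h$ is $(w_0,w,z)$, where $w_0$ is real and $w$ lies in the space of $X$. The spaces of $X$, $S$ and $z$ are orthogonal sums of copies of $\mathbb R^q$, called slots:

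- A main position has two slots in $X$ and a *main slot* in $z$. A relay has one slot in $X$.
- Every position of a block, except its last, has a *link slot* in $z$.
- The vector $S$ has $J$ slots. The $j$-th belongs to the position that follows block $j-1$.

Each position $k$ has a secret index $i_k\in\{1,\dots,M\}$. Its *secret vectors* are the copies of $v_{i_k}$ in its slots.

For a main position, let $u_{ki}$ and $y_{ki}$ be the inner products of its two slots in $X$ with $v_i$, and put $u_k=u_{ki_k}$ and $y_k=y_{ki_k}$. For a relay, let $u_k=y_k$ be $\sqrt T$ times the inner product of $X$ with its secret vector. Let $s_j$ be the inner product of $S$ with the secret vector in its $j$-th slot.

Within each block put $l_k=(y_k-u_{k+1})/\sqrt T$. For consecutive main positions of a block, Hölder's inequality gives

$$\kappa^2(y_k-u_{k+T})^{2p}\le\sum_{i=k}^{k+T-1}l_i^{2p}. \tag{3.3}$$

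Let $\Theta$ be the tensor, with one output index and $p$ input indices, whose polynomial map $\Theta[X]$ has the value $\kappa y_k^pv_{i_k}$ in main slot $k$ and $l_k^pv_{i_k}$ in link slot $k$. The linear map $X\mapsto(l_k)$ has norm at most 2, so $\|\Theta\|\le C$. Put

$$A=\Theta+\tau\Xi,\qquad \tau=\gamma/(C\sqrt{m+n}),$$

where $\Xi$ has independent standard normal entries. By the usual net argument, $C$ can be chosen so that

$$\|A-\Theta\|\le\gamma \tag{3.4}$$

with probability tending to one as $q\to\infty$.

**The function $h$.** Define $\sigma$ by $\sigma(0)=0$ and $\sigma'(t)=\min\{1,t_+^{2p-1}\}$. It is convex, with $\sigma(t)\le t^{2p}$ and $t\sigma'(t)\le2p\,\sigma(t)$. Let

$$\Lambda(y)=2y-2\ell\,\sigma(y/\ell-2).$$

This function is concave and nondecreasing, is at most $6\ell$, and equals $2y$ for $y\le2\ell$. Write $[y]=\operatorname{sign}(y)(|y|-\gamma)_+$.

For $\|w\|\le3$ define the following functions, where the coordinates are those of $w$ and the sums are over all main $k$ and all $i$:

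$$E_1=c_4\epsilon\ell\sum\sigma\Big(\frac{u_{ki}-\Lambda(y_{ki})}\ell-1\Big),\qquad E_2=c_4\epsilon\ell\sum\sigma\Big(\frac{y_{ki}-\gamma}\ell\Big),$$

$$W=\Big(\sum\big\{(|u_{ki}|-9\ell)_+^2+(|y_{ki}|-a)_+^2\big\}\Big)^{1/2}.$$

Let $V(w)$ have the value $\kappa\sum_i[y_{ki}]^pv_i$ in main slot $k$, and zero in the link slots. Put

$$\Phi(w,z)=E_1(w)+\max\{-E_2(w),-\epsilon\}+W(w)^p+\|V(w)-z\|+\tfrac12c_2\|w\|^2,$$

$$h(w_0,w,z)=w_0+\min_{\|w'\|\le3}\{\Phi(w',z)+L\|w-w'\|\}, \tag{3.5}$$

where $L$ is the Lipschitz constant of $\Phi$ with respect to $w$. The function $h$ does not depend on the secret indices.

**The function $f$.** Fix a smooth nondecreasing $\chi$ that is 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. Fix a smooth nondecreasing $\zeta\ge0$ whose derivative has compact support and equals 1 on $[-3,3]$. Put $\chi_0=1$, $\chi_j=\chi(s_j-1)$ for $j\ge1$, and

$$\omega_j=\chi_j\exp\Big(-\sum_{i>j}\chi_i\Big),\qquad 0\le j<J.$$

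Since $\chi_j\le e(1-e^{-\chi_j})$, a telescoping sum gives the first of the bounds

$$\sum_j\omega_j\le e,\qquad \sum_j|\partial\omega_j/\partial s_i|\le C, \tag{3.6}$$

and the second follows from the first. Let $\Gamma(S)$ multiply the main slots of block $j$ by $\omega_j$ and leave the link slots unchanged.

If $k'$ and $k''$ are the first and last positions of block $j$, let

$$D_j=-c_4\epsilon\{u_{k'}+a\,\chi(4y_{k''}/a-1)\,\zeta(s_{j+1}/a)\}.$$

Let $\Psi$ and $Z$ vanish at zero and satisfy

$$\Psi'(s)=-c_7\epsilon\,\chi(2|s|/a-1)(1-\chi(s-3)),\qquad \nabla Z(X)=c_8\,\chi(2\|X\|-2)X.$$

Finally let $\pi(X)=(1-\chi(\|X\|-2))X$ and $\tilde x=(\tilde X,\tilde S)=(\pi(X),\gamma^{-1}\pi(\gamma S))$. We define

$$\begin{aligned}
f(x)&=\big(f_0(x),\ X,\ \Gamma(\tilde S)A[\tilde X]\big),\\
f_0(x)&=\tfrac12(c_3\epsilon-c_2)\|X\|^2+Z(X)+\gamma^{-1}Z(\gamma S)+\Big(\sum_{j<J}\omega_jD_j+\sum_{j\ge1}\Psi(s_j)\Big)(\tilde x).
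\end{aligned} \tag{3.7}$$

These terms have the following purposes. The function $E_1-E_2$ turns a force on $u_k$ into a force on $y_k$, and the links carry it to the next main position. The map $V$ penalizes every $y_{ki}$, and $\Theta$ cancels this penalty for the secret index in the current block. The weights $\omega_j$ switch off the finished blocks.

**Lemma 3.2** *The function $h$ is convex and $C_2$-Lipschitz. If (3.4) holds, then $\|D^pf\|$, $\|D^{p+1}f\|$ and $F(0)-\inf F$ are at most $C_8$.*

**Proof** Each term of $E_1$, $E_2$, $W^2$ and $V$ vanishes when its coordinates are less than $\gamma$ in modulus. Near orthogonality therefore shows that, on $\|w\|\le3$, the maps $W$, $V$ and $V'$ are $C$-Lipschitz and

$$\nabla E_1\text{ and }\nabla E_2\text{ vanish at zero and are }(Cc_4\epsilon/\ell)\text{-Lipschitz}. \tag{3.8}$$

The constant in (3.8) tends to zero with $\epsilon$. Also $W$ is convex, and $\|V(w)-z\|=\max_{\|\eta\|\le1}\eta^T(V(w)-z)$. Hence $\Phi$ is convex and $C_2$-Lipschitz for large $c_2$. The same is true of $h$, and $h=w_0+\Phi$ when $\|w\|\le3$.

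We have $\chi'^2\le C\chi$. So the gradient of $\Sigma=\sum_{i>j}\chi_i$ is at most $C\sqrt\Sigma$, and its higher derivatives are bounded. It follows that the derivatives of each $\omega_j$, and of the block diagonal matrix $\Gamma$, are bounded by $C$ up to order $p+1$.

On $\|X\|\le3$, the values of $D_j$ and the first derivatives of $D_j$ and $\Psi$ are at most $C_7\epsilon$, and there are $O(1/\epsilon)$ such terms. Their derivatives of orders $2,\dots,p+1$ are at most $C_7\epsilon/a^p\le C_7$, and different values of $j$ involve orthogonal variables. Thus the parts of (3.7) that depend on $\tilde x$ have derivatives of orders $1,\dots,p+1$ bounded by $C_7$. The other parts have derivatives of orders $2,\dots,p+1$ bounded by $C_8$.

Lastly, $F(0)=0$, $h\ge w_0-\epsilon$, $\Psi\ge-4c_7\epsilon$ and $Z(X)-\frac12c_2\|X\|^2\ge-C_8$. These relations give the bound on $F$. □

**Lemma 3.3** *If (3.4) holds and $|s_J(\tilde x)|\le\gamma$, then $x$ is not $(r,\epsilon)$-stationary.*

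**Proof** Suppose that it is. Call the vectors $G$ of (1.4) *admissible*. Each comes from a point $x'=(X',S')$ and an argument $(w_0,w,z)$ of $h$, where

$$\|w-X\|\le r+\epsilon\le2\min\{\rho,\epsilon^{1/p}\}.$$

For every direction $d$,

$$\text{some admissible }G\text{ satisfies }G^Td\ge-\epsilon\|d\|. \tag{3.9}$$

*Step 1: distant points.* If $\|X\|>7/4$, the $X$-part of every admissible vector is within $C_7$ of $(c_8-c_2+c_3\epsilon)X'$. For large $c_8$ this contradicts (3.9) with $d=(-X,0)$. The case $\gamma\|S\|>7/4$ is excluded in the same way. Therefore $\tilde x'=x'$ and $\|w\|<3$ at all the points that concern us.

Let $e(x)=V(X)-\Gamma(S)A[X]$. By the subdifferential rules for sums and maxima, every admissible vector is within $C_2\epsilon$ of

$$\begin{aligned}
&\nabla\Big\{\tfrac12c_3\epsilon\|X\|^2+Z(X)+\gamma^{-1}Z(\gamma S)+\sum\omega_jD_j+\sum\Psi(s_j)+\eta^Te\Big\}(x')\\
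&\qquad+\big(\nabla E_1(w)-\theta\nabla E_2(w)+\nabla W^p(w),\ 0\big).
\end{aligned} \tag{3.10}$$

Here $\|\eta\|\le1$ and $\eta^Te(x')\ge\|e(x')\|-C\epsilon$. Further, $\theta\in[0,1]$, with $\theta=1$ if $E_2(w)<\epsilon$ and $\theta=0$ if $E_2(w)>\epsilon$. The error $C_2\epsilon$ comes from $c_2(w-X')$ and $V'(w)-V'(X')$.

By (3.8) and the choice of $c_6$, we have for $i=1,2$

$$\|\nabla E_i(w)-\nabla E_i(X)\|\le\epsilon,\qquad \|\nabla E_i(w)\|\,\|w-X\|\le\epsilon. \tag{3.11}$$

*Step 2: the radial direction.* Let $R$ be the Euclidean norm of the list of numbers

$$\kappa[y_{ki}]^p\ \ (i\ne i_k),\qquad \kappa(1-\omega_j)[y_k]^p\ \ (k\text{ main, in block }j),\qquad l_k^p,$$

evaluated at $x'$. Up to signs and an error $o_\gamma$ in values and first derivatives, these are the coefficients of $e$ in nearly orthonormal vectors. Writing $e_X$ for the derivative with respect to $X$, we have at $x'$

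$$\|e\|\ge R/2-o_\gamma,\qquad e_XX'=pe+o_\gamma,\qquad \|e_X\|\le CR^{(p-1)/p}+o_\gamma.$$

Since $\|X-X'\|\le\epsilon^{1/p}$, Young's inequality gives

$$\eta^Te_XX\ge R/2-C\epsilon.$$

Similarly, the convexity of $W$ and the equation $W(0)=0$ give

$$\nabla W^p(w)^TX\ge W(w)^p-C\epsilon.$$

Concavity implies $y\Lambda'(y)\le\Lambda(y)$, so $\nabla E_1(w)^Tw\ge0$. Also $\nabla E_2(w)^Tw\le2pE_2(w)+o_\gamma$ and $\theta E_2(w)\le\epsilon$. By (3.11), these two terms of (3.10) contribute at least $-C\epsilon$ in the direction $(X,0)$.

The term $Z(X)$ makes a nonnegative contribution. We have $|u_k(X)|\le10\ell+W(w)$ for main $k$, and $D_j$ varies with $y_{k''}$ only where $0\le y_{k''}\le a/2$. By (3.6), the terms $\omega_jD_j$ therefore contribute at least

$$-Cc_4\epsilon(a+W(w))\ge-\epsilon-\tfrac12W(w)^p$$

when $\epsilon$ is small. Altogether,

$$G^T(X,0)\ge\tfrac12(R+W(w)^p)+c_3\epsilon\|X\|^2-C_2\epsilon.$$

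We apply (3.9) with $d=(-X,0)$. For large $c_3$ it follows that $\|X\|\le1/2$, and that $R+W(w)^p\le C_2\epsilon$ for one admissible pair $(x',w)$.

At this $x'$, inequality (3.3) bounds the $2p$-norm of the differences $y_k-u_{k+T}$ by $(R/\kappa)^{1/p}\le C_2b$. The definition of $W$ bounds the $2p$-norm of the numbers $(|u_k|-9\ell)_+$ by $C_2b$. Hence $|y_k|\le C_2b$ at main positions that do not end a block, and $|y_k|\le a+C_2b$ at those that do.

By (3.6), at most five blocks have $\omega_j>1/2$. Since $K\ell^{2p}\le b^{2p}$, the main coordinates $y_k$ of these blocks have $2p$-norm at most $C_5b$. All the remaining numbers $[y_{ki}]$ have $2p$-norm at most $(2R/\kappa)^{1/p}$.

Near orthogonality transfers these bounds to all points within $4\epsilon^{1/p}\le4b$ of $X'$. Thus, for large $c_5$, every admissible $X'$ and $w$ satisfies

$$\sum[y_{ki}]^{2p}\le C_5b^{2p},\qquad |y_k|<a\ \text{ at main positions that do not end a block}. \tag{3.12}$$

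In particular $E_2(w)\le C_5\epsilon(\rho/\ell)^{2p-1}<\epsilon$ for large $c_6$. Consequently $\theta=1$ for every admissible vector.

*Step 3: the variables $s_j$.* Suppose that $|s_j|\ge2a$ and $s_j\le5/2$ at $x$, and let $d=\nabla s_j$. In (3.10), the term $\Psi(s_j)$ contributes $-c_7\epsilon$. By (3.12), the term $\eta^Te$ contributes at most $C_5\kappa b^p+o_\gamma\le C_5\epsilon$. By (3.6), the terms $\omega_iD_i$ contribute at most $C_4\epsilon$. The term $\gamma^{-1}Z(\gamma S)$ contributes at most $3c_8\gamma$. For large $c_7$ this contradicts (3.9).

Therefore each $s_j$ lies in $(-2a,2a)\cup(5/2,\infty)$. Let $j$ be the largest index with $s_j>5/2$, or let $j=0$ if there is none. Our hypothesis gives $j<J$. Near all admissible points the weights are constant and $\omega_j=1$.

*Step 4: block $j$.* For the main positions of this block define, at $X$,

$$\alpha_k=\sigma'\big((u_k-\Lambda(y_k))/\ell-1\big).$$

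Up to $o_\gamma$, the derivatives of $E_1-E_2$ at $X$ along $\nabla u_k$ and $\nabla y_k$ are

$$c_4\epsilon\alpha_k\qquad\text{and}\qquad-c_4\epsilon\{\alpha_k\Lambda'(y_k)+\sigma'((y_k-\gamma)/\ell)\}. \tag{3.13}$$

If $\alpha_k\ge1/2$, the second of these is at most $-c_4\epsilon$. Indeed $\Lambda'(y_k)=2$ when $y_k\le2\ell$, and otherwise the last term in the braces equals one.

Suppose that some $\alpha_k<1/2$, and take the first such $k$ in the block. If $k$ begins the block, let $d=\nabla u_k$, so that $D_j$ contributes $-c_4\epsilon$. Otherwise let $d$ be the combination of secret vectors that increases $y_{k-T}$, $u_k$ and all the intervening relay values by one. Then

$$\|d\|^2=2+(T-1)/T<3,$$

and position $k-T$ contributes at most $-c_4\epsilon$ by (3.13). In both cases position $k$ contributes less than $c_4\epsilon/2$.

This direction changes no link, and $\omega_j=1$, so $e_Xd=o_\gamma$. Since $\alpha_k<1/2$, we have $u_k(X)<8\ell$ and hence $u_k(w)<9\ell$. Together with (3.12), this gives $\nabla W^p(w)^Td\le o_\gamma$. It follows from (3.10) and (3.11) that every admissible vector satisfies

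$$G^Td\le-c_4\epsilon/2+C_3\epsilon,$$

which contradicts (3.9) for large $c_4$.

Hence $\alpha_k\ge1/2$ at the last position $k$ of the block. If $y_k(X)<3a/4$, take $d=\nabla y_k$. Again $e_Xd=o_\gamma$, and the contributions of $W^p$ and $D_j$ are at most $o_\gamma$. Thus $G^Td\le-c_4\epsilon+C_3\epsilon$ for every admissible vector.

If instead $y_k(X)\ge3a/4$, take $d=\nabla s_{j+1}$. Now $D_j$ contributes exactly $-c_4\epsilon$, and $\Psi'\le0$, so the same bound holds. Both cases contradict (3.9). □

It remains to show that the chain can be discovered only one position at a time. An exact evaluation of $\Theta$ at a random point would depend on all the secret indices, which is why the noise $\Xi$ is needed.

**Lemma 3.4** *Let the secret indices be uniform, and independent of each other and of $\Xi$. If a randomized algorithm makes fewer than $N_0$ evaluations of (3.7), then its output $x$ satisfies $|s_J(\tilde x)|\le\gamma$ with probability tending to one as $q\to\infty$, uniformly over algorithms. This remains true if every evaluation also returns all higher derivatives of $\lambda^Tf$.*

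**Proof** We may assume that there are $N_0-1$ evaluations, at $(x_t,\lambda_t)$, and we call the output $x_{N_0}$. We run the algorithm against a simulated oracle.

Let $\mathcal U_t$ be spanned by $\tilde X_1,\dots,\tilde X_t$. Let $\mathcal V_t$ be spanned by the individual slot components of the $z$-parts of $\lambda_1,\dots,\lambda_t$. On the space of tensors, with the Frobenius norm, define the increasing orthogonal projections

$$\mathcal P_t=I-P_{\mathcal V_t^\perp}\otimes(P_{\mathcal U_t^\perp})^{\otimes p}.$$

Let $H_0$ be the random seed of the algorithm, and let $H_t=(H_{t-1},i_t,\mathcal P_tA)$.

The simulated answer to evaluation $t$ is calculated from (3.7), with two changes. First, $\chi_j$ and $\Psi(s_j)$ are replaced by zero when $s_j$ belongs to a position $\ge t$. Second, the factor $\chi(4y_{k''}/a-1)$ is replaced by zero when $k''\ge t$.

This answer is a function of $H_t$. Indeed, apart from $A$, the surviving terms involve only $i_1,\dots,i_t$. Every derivative of $A[\cdot]$ of order less than $p$ at $\tilde X_t$ contains a contraction with $\tilde X_t$. Every derivative of $\lambda_t^Tf$ involves $A$ only through contractions with $\mathcal V_t$. It follows that $x_t$, $\mathcal U_t$ and $\mathcal V_t$ are functions of $H_{t-1}$.

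Let $I_t$ be the mutual information between $H_t$ and $(i_k)_{k>t}$, so that $I_0=0$. The Donsker–Varadhan inequality states that

$$\mathbb E\,\varphi(i,H)\le I(i;H)+\log\mathbb E\,e^{\varphi(i',H)},$$

where $i'$ is an independent copy of $i$. Let $v$ be a secret vector of a position $\ge t$, and let $d$ be a function of $H_{t-1}$ with $\|d\|\le1$. Then (3.1) gives

$$\mathbb E(v^Td)^2\le(I_{t-1}+\log10)/(\beta q). \tag{3.14}$$

Write $\Theta=\Theta'+\Theta''$, where $\Theta'$ consists of the output slots of positions less than $t$. Then $\Theta'$ is determined by $i_1,\dots,i_t$. The tensor $\Theta''$ is a combination, with bounded coefficients, of at most $CN_0$ tensor products of secret vectors of positions $\ge t$. Each such product satisfies

$$\|\mathcal P_t(v^0\otimes\cdots\otimes v^p)\|_F^2\le\|P_{\mathcal V_t}v^0\|^2+\sum_{i=1}^p\|P_{\mathcal U_t}v^i\|^2.$$

Let $B$ denote constants that may depend on $p,\epsilon,r,\gamma$, but not on $q$ or the algorithm. The dimensions of $\mathcal U_t$ and $\mathcal V_t$ are at most $B$. Applying (3.14) to orthonormal bases of these spaces gives

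$$\mathbb E\|\mathcal P_t\Theta''\|_F^2\le B(I_{t-1}+1)/q. \tag{3.15}$$

Given $H_{t-1}$ and all the secret indices, $(I-\mathcal P_{t-1})\Xi$ is standard normal on the range of $I-\mathcal P_{t-1}$. This follows by induction, because each projection is chosen from earlier observations. The new observation $(\mathcal P_t-\mathcal P_{t-1})A$ is therefore conditionally normal, with mean $(\mathcal P_t-\mathcal P_{t-1})\Theta$ and variance $\tau^2$ in each direction of its range.

We compare this law with the normal law of mean $(\mathcal P_t-\mathcal P_{t-1})\Theta'$, which depends only on $(H_{t-1},i_t)$. Conditional mutual information is at most the expected relative entropy with respect to any such reference law. Also, by the chain rule and the independence of the indices,

$$I\big((i_k)_{k>t};H_{t-1},i_t\big)\le I_{t-1}.$$

Since $\tau^{-2}\le Bq$, we deduce from (3.15) that

$$I_t\le I_{t-1}+\frac{\mathbb E\|\mathcal P_t\Theta''\|_F^2}{2\tau^2}\le I_{t-1}+B(I_{t-1}+1).$$

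Hence $I_t\le(1+B)^{N_0}$ for all $t<N_0$, and this bound is independent of $q$.

Now $\|\tilde x_t\|\le3+3/\gamma$. By (3.14) and Markov's inequality, the following event has probability tending to one: for every $t\le N_0$, every secret input vector of a position $\ge t$ has inner product at most $\gamma$ in modulus with $\tilde x_t$. On this event the terms that were replaced by zero vanish near $x_t$. The simulated and true calculations then coincide, and $|s_J(\tilde x_{N_0})|\le\gamma$. □

## 4. The Result

The lemmas give the following theorem.

**Theorem 4.1** *For each integer $p\ge2$ there are positive constants $c$, $C$ and $\epsilon_0$ with the following properties. Let $0<\epsilon\le\epsilon_0$ and $0\le r\le\epsilon^{1/p}$, and define $N(\epsilon,r)$ by (1.5).*

*(i) For every problem satisfying (1.1), the algorithm of Section 1 finds an $(r,\epsilon)$-stationary point in at most $CN(\epsilon,r)$ evaluations.*

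*(ii) There are dimensions $m,n$ and a convex function $h$ such that, for every randomized algorithm making at most $cN(\epsilon,r)$ evaluations, there is an infinitely differentiable $f$ satisfying (1.1) on which the output is $(r,\epsilon)$-stationary with probability at most $1/10$. This holds even if evaluations return the derivatives of $\lambda^Tf$ of all orders.*

**Proof** Part (i) is Lemma 2.2.

For part (ii), let $\bar C\ge1$ bound the constants of Lemma 3.2. Construct $h$ and $f$ as in Section 3, with $\bar C^2\epsilon$ in place of $\epsilon$. When (3.4) holds, the functions $h(\bar C\,\cdot)/\bar C^2$ and $f/\bar C$ satisfy (1.1). Any $(r,\epsilon)$-stationary point of this scaled problem is an $(r,\bar C^2\epsilon)$-stationary point of the unscaled one.

By (3.2), we have $N_0>cN(\epsilon,r)$ for a suitable $c$. Take $q$ large. Lemmas 3.3 and 3.4 show that, conditionally on (3.4), every algorithm in question succeeds with probability at most $1/10$. Hence the same bound holds for some fixed choice of the secret indices and of $\Xi$ satisfying (3.4). □

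**Corollary 4.2** *Let $p=2$, let (1.1) hold, and let the dimensions be unrestricted. With one Hessian of the Lagrangian per evaluation, the deterministic and randomized complexities of finding an $(r,\epsilon)$-stationary point are both*

$$\Theta\big(\min\{\epsilon^{-5/3},\ \epsilon^{-7/5}r^{-2/5}\}\big),\qquad 0\le r\le\sqrt\epsilon,$$

*which is $\Theta(\epsilon^{-8/5})$ at $r=\sqrt\epsilon$. A point with $\psi(x)\le3\epsilon$ is found in $O(\epsilon^{-5/3})$ evaluations. If each evaluation returns the Hessians of all the components, then $O(\epsilon^{-3/2})$ evaluations suffice for $r=0$.*

**Proof** The first statement is Theorem 4.1.

For $r=0$, the algorithm provides $x$, $z$ and $\lambda\in\partial h(z)$ with $\|z-f(x)\|\le\epsilon$ and $\|f'(x)^T\lambda\|\le\epsilon$. For $\|d\|\le1$ it follows that

$$h(f(x)+f'(x)d)\ge h(z)+\lambda^T(f(x)-z)+\lambda^Tf'(x)d\ge h(f(x))-3\epsilon,$$

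so $\psi(x)\le3\epsilon$.

If $Q$ is known completely, run the algorithm with $U_0=\mathbb R^n$, $T=1$ and $\Delta=c_1\sqrt\epsilon$. Then $g_t=0$, and the proof of Lemma 2.2 up to (2.4) gives the last statement. □

Thus, for these stationarity tests, no choice of multipliers, use of past information or randomization makes the single matrix in (1.2) as effective in the worst case as the individual Hessians.

The lower bound uses very large dimensions and a specially constructed $h$. It is not asserted for a particular penalty function. Nor is it asserted for the weaker test $\psi(x)\le3\epsilon$, whose exact exponent is not determined here.
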